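# On the generic stability of efficient sets of linearly perturbed vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a generic linear perturbation, a continuous real function on a compact set has a unique minimizer, and this minimizer is stable. We determine how far this principle extends to the whole solution set of a problem with $m$ criteria. The feasible set is a compact subset of a normed space, the objective is only continuous, and the ordering cone is closed, convex, pointed and solid. For $m\le 2$ we prove that, after a generic linear perturbation, the efficient sets of all approximating problems converge in the sense of Painlevé–Kuratowski to the closure of the efficient set. For $m\ge3$, on every compact set containing a segment, we construct an objective for which this fails after every small linear perturbation. For the Pareto cone we also find the threshold for the sets of minimal values: they are generically stable if $m\le3$, and need not be if $m\ge4$.

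*Keywords:* Painlevé–Kuratowski convergence; Efficient sets; Generic stability; Linear perturbations; Approximate solutions

## 1. Introduction

The data of a vector optimization problem are seldom known exactly, so one wants the solution sets of approximating problems to converge to that of the original problem. This question has a long history; see [1,7,8,9] and their bibliographies. The difficulty is that the two halves of Painlevé–Kuratowski convergence hold for different sets. A limit of efficient points of perturbed problems is in general only weakly efficient. Conversely, to be sure that a point survives perturbation, one usually asks that no other feasible point be at least as good. For convex sets, rotundity closes the gap [8]. In the nonconvex case, Durea [1] proves upper and lower inclusions for several kinds of approximate minima and applies the upper ones to equilibrium problems. He also shows that rotundity is exactly what makes weak and ordinary minima of a convex body coincide for all solid cones.

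For a scalar problem on a compact set, no structural assumption is needed once a generic linear functional is added to the objective. This classical fact underlies Stegall's variational principle [13]. We ask whether the same remedy stabilizes the entire efficient set of a nonconvex vector problem.

The earlier results known to us do not answer this question. Vector variational principles such as [4] provide one well-behaved efficient point. The generic continuity theorems of Yu [15] and of Xiang and Zhou [14] concern whole solution sets, but they perturb the objective within the space of all continuous maps. For convex sets and linear objectives one can use the theorems of Ewald, Larman and Rogers [3] and of Zalgaller on segments in convex surfaces; see [12, Section 2.3]. Linear perturbations of nonconvex problems are studied in [10], where lower semicontinuity is obtained when the weak solution is unique.

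The answer depends on the number $m$ of criteria. For continuous objectives on a compact set $A$, ordered by a closed convex pointed cone with nonempty interior, we prove the following.

- If $m\le2$, a generic linear perturbation makes the efficient set stable (Theorem 3.1). If $m\ge3$ and $A$ contains a segment, there is an objective which remains unstable after every small linear perturbation (Theorem 4.1). Both statements hold for every such cone.
- For the cone $\mathbb R^m_+$, a generic linear perturbation makes the set of minimal values stable if $m\le3$ (Theorem 3.2). If $m\ge4$ and $A$ contains a segment, this can fail for every small linear perturbation (Theorem 4.2).

Here "generic" refers to both measure and category. The positive results come from the rectifiability of a set of affine maps touching the graph of the objective. The negative ones use a Cantor set $E\subset\mathbb R^m$ such that $E+E$ lies on a Lipschitz hypersurface while $50E-E$ has interior points. That different linear combinations of a set can have very different sizes is familiar from the arithmetic approach to the Kakeya problem [6].

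Section 2 fixes the notions of stability and reduces them to countably many conditions. Sections 3 and 4 contain the positive and the negative results, respectively, and the latter ends with a characterization of rotundity. Section 5 treats approximate solutions of equilibrium problems and the case of linear operators.

## 2. Preliminaries

Throughout, $X$ is a normed space, $A\subset X$ is nonempty and compact, and $f:A\to\mathbb R^m$ is continuous. The cone $K\subset\mathbb R^m$ is closed, convex and pointed, and $k^0\in\operatorname{int}K$. We write $|\cdot|$ for the maximum norm, $B(x,\rho)$ for an open ball, and $L(X,\mathbb R^m)$ for the Banach space of continuous linear operators.

A point $z\in Z\subset\mathbb R^m$ belongs to $\operatorname{Min}(Z,K)$ if $(z-Z)\cap K=\{0\}$, and to $\operatorname{WMin}(Z,K)$ if $(z-Z)\cap\operatorname{int}K=\emptyset$. For $Z=f(A)$, the preimages of these sets are the sets $\operatorname{Eff}(f,K)$ and $\operatorname{WEff}(f,K)$ of efficient and weakly efficient points. We usually omit $K$. As in [1], $x$ is $(\varepsilon,k^0)$ weakly efficient if $(f(x)-\varepsilon k^0-f(A))\cap\operatorname{int}K=\emptyset$.

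The section at $x$ is
$$S_f(x)=\{y\in A\mid f(x)-f(y)\in K\},$$
and its elements are said to *dominate* $x$. The point $x$ is *strictly efficient* if $S_f(x)=\{x\}$. The set $\operatorname{WEff}(f)$ is compact and $S_f$ has closed graph. Every section contains an efficient point: minimize $\lambda\circ f$ on it, where $\lambda$ is linear and positive on $K\setminus\{0\}$.

Sets $E_n$ converge to $E$ in the sense of Painlevé–Kuratowski, written $E_n\xrightarrow{P-K}E$, if $\limsup E_n\subset E\subset\liminf E_n$.

**Definition 2.1.** An *approximation* of $f$ is a sequence of continuous maps $f_n:A_n\to\mathbb R^m$, on nonempty compact sets $A_n\subset X$, whose graphs converge to the graph of $f$ in the Hausdorff metric. We call $f$

(a) *stable* if $\operatorname{Eff}(f_n)\xrightarrow{P-K}\operatorname{cl}\operatorname{Eff}(f)$ for every approximation;

(b) *value stable* if $\operatorname{Min}(f_n(A_n))\xrightarrow{P-K}\operatorname{cl}\operatorname{Min}(f(A))$ for every approximation.

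The sets involved lie in a fixed compact set, so these convergences are equivalent to Hausdorff convergence. The next two lemmas use standard arguments (compare [1, Section 3] and [14]).

**Lemma 2.1.** *Suppose that the strictly efficient points are dense in $\operatorname{WEff}(f)$. Let $(f_n)$ be an approximation of $f$, let $0\le\varepsilon_n\to0$, and let $K_n\supset K$ be closed convex pointed cones with $\limsup K_n\subset K$. If $E_n$ contains $\operatorname{Eff}(f_n,K_n)$ and consists of $(\varepsilon_n,k^0)$ weakly efficient points of $f_n$ with respect to $K$, then*
$$E_n\xrightarrow{P-K}\operatorname{WEff}(f)=\operatorname{cl}\operatorname{Eff}(f).$$

**Proof.** Let $x_n\in E_n$ tend to $x$ along a subsequence. If $f(x)-f(y)\in\operatorname{int}K$, take $y_n\in A_n$ tending to $y$. Then $f_n(x_n)-\varepsilon_nk^0-f_n(y_n)\in\operatorname{int}K$ for large $n$, a contradiction. Thus $x\in\operatorname{WEff}(f)$.

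Let $x$ be strictly efficient. Take $x_n\in A_n$ tending to $x$ and $y_n\in\operatorname{Eff}(f_n,K_n)$ with $f_n(x_n)-f_n(y_n)\in K_n$. Every cluster point of $(y_n)$ dominates $x$, so $y_n\to x$. Since $\liminf E_n$ is closed, it contains $\operatorname{WEff}(f)$. $\square$

**Lemma 2.2.** (i) *The following are equivalent:*

(a) *$f$ is stable;*

(b) *the strictly efficient points are dense in $\operatorname{WEff}(f)$;*

(c) *for all $x\in\operatorname{WEff}(f)$ and $\rho>0$ there is $x'\in A\cap B(x,\rho)$ with $S_f(x')\subset B(x',\rho)$.*

(ii) *The map $f$ is value stable if and only if $\operatorname{WMin}(f(A))=\operatorname{cl}\operatorname{Min}(f(A))$. In particular, stable maps are value stable.*

**Proof.** For $x\in\operatorname{WEff}(f)$ put $f_n=f-\max\{0,1/n-\|\cdot-x\|\}k^0$. Then $S_{f_n}(x)\subset B(x,1/n)$, so $x$ is a limit of efficient points of the maps $f_n$. Hence stability forces $\operatorname{WEff}(f)=\operatorname{cl}\operatorname{Eff}(f)$, and value stability forces the equality in (ii). The converse in (ii) is Lemma 2.1 for the identity map of $f(A)$. The same lemma shows that (b) implies (a).

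Suppose that (c) fails for $x$ and $\rho$. Each point of $A\cap B(x,\rho/2)$ is then dominated by a point outside this ball. Hence the maps $f+n^{-1}\max\{0,\rho/2-\|\cdot-x\|\}k^0$ have no efficient point in the ball. Together with the first paragraph, this shows that (a) implies (c).

Assume (c). The sets $O_n=\{x\in\operatorname{WEff}(f)\mid\operatorname{diam}S_f(x)<1/n\}$ are relatively open. They are dense, because for $2\rho<1/n$ every efficient point of the section in (c) belongs to $O_n\cap B(x,2\rho)$. Baire's theorem gives (b). $\square$

**Definition 2.2.** A closed set $\Sigma\subset L(X,\mathbb R^m)$ is *thin* if there is a linear map $J:\mathbb R^k\to L(X,\mathbb R^m)$ such that $\{v\mid T+Jv\in\Sigma\}$ is Lebesgue null for every $T$. A property holds for *generic* $T$ if it holds outside a countable union of thin sets.

Such a union is meager, and it is shy in the sense of [5]. If $\dim X<\infty$, it is Lebesgue null by Fubini's theorem.

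Let $\mathcal C$ be the countable family of closed balls of $A$ with rational radii and centers in a fixed countable dense set. For $C\in\mathcal C$ and rational $\rho>0$, let $\Sigma(C,\rho)$ consist of the operators $T$ such that

- $C$ meets $\operatorname{WEff}(f-T)$, and
- for every $x\in C$ there is $y\in S_{f-T}(x)$ with $\|y-x\|\ge\rho$.

Define $\Sigma^*(C,\rho)$ in the same way, requiring also that $|(f-T)(x)-(f-T)(y)|\ge\rho$.

**Lemma 2.3.** *These sets are closed. If $f-T$ is not stable, there are $x\in A$ and $\rho$ such that $T\in\Sigma(C,\rho)$ for all sufficiently small $C\in\mathcal C$ containing $x$. If $f-T$ is not value stable, then $T$ belongs to some $\Sigma^*(C,\rho)$.*

**Proof.** Closedness follows from compactness, and the second assertion from Lemma 2.2(i). For the third, take a weakly efficient $x$ whose value is at positive distance from the minimal values. Each $x'$ near $x$ is dominated by an efficient point $y$. The distance between their values is bounded below by a positive constant. By uniform continuity, so is $\|y-x'\|$. $\square$

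We shall use Rademacher's theorem, the area formula, the Lebesgue density theorem and the extension of Lipschitz maps [2]. For a subset $\Omega$ of $\mathbb R^k$ and $\omega\in\Omega$, the Bouligand tangent cone is denoted by $T_B(\Omega,\omega)$, and the Ursescu tangent cone is
$$T_U(\Omega,\omega)=\{h\mid d(\omega+th,\Omega)=o(t)\text{ as }t\downarrow0\}.$$
At a density point, $T_U(\Omega,\omega)=\mathbb R^k$. The following fact is classical (see [11, Chapter IX]).

**Lemma 2.4.** *The points $\omega\in\Omega$ with $T_B(\Omega,\omega)\ne\mathbb R^k$ are covered by countably many Lipschitz images of $\mathbb R^{k-1}$.*

**Proof.** For each such point there are a rational vector $v\neq0$ and an integer $n$ such that $\omega+sv'\notin\Omega$ whenever $0<s<1/n$ and $|v'-v|<1/n$. Consider the points with given $v,n$ in a sufficiently small ball. Their differences avoid an open double cone around $v$. On this set, projection along $v$ is therefore injective with Lipschitz inverse, and the inverse extends to $\mathbb R^{k-1}$. $\square$

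## 3. Convergence of efficient sets and of sets of minimal values

Fix a continuous linear map $P:X\to\mathbb R^d$. For $V\in\mathcal L:=L(\mathbb R^d,\mathbb R^m)$ write $f_V=f-V\circ P$. Let $\mathcal A$ be the space of affine maps $\mathbb R^d\to\mathbb R^m$, and let $\nabla a\in\mathcal L$ be the linear part of $a\in\mathcal A$.

We call $a$ *admissible* if $a(Py)-f(y)\notin\operatorname{int}K$ for all $y\in A$. The admissible maps form a closed set $\mathcal M$. A point $y$ is a *contact* of $a$ if $a(Py)-f(y)\in K$, and then $Py$ is a *contact position*. Since $K+\operatorname{int}K\subset\operatorname{int}K$,
$$(a'-a)(\xi)\notin\operatorname{int}K\quad\text{if }a'\in\mathcal M\text{ and }\xi\text{ is a contact position of }a.\tag{3.1}$$

For $x\in A$ put $a_{x,V}(\xi)=f(x)+V(\xi-Px)$. Then
$$a_{x,V}(Py)-f(y)=f_V(x)-f_V(y).$$
Thus $a_{x,V}$ is admissible exactly when $x\in\operatorname{WEff}(f_V)$, and its contacts are the points dominating $x$.

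We call $a\in\mathcal M$ *regular* if $T_U(\mathcal M,a)$ contains a linear subspace $\mathcal H$ with $\nabla\mathcal H=\mathcal L$.

**Lemma 3.1.** *Let $\Phi:\mathbb R^{md}\to\mathcal A$ be Lipschitz. For almost every $V\in\mathcal L$ the following holds. Whenever $\Phi(\omega)\in\mathcal M$ has linear part $V$, the map $\Phi$ is differentiable at $\omega$, and $\Phi(\omega)$ is regular, with $\mathcal H$ equal to the range of $\Phi'(\omega)$.*

**Proof.** Put $\Omega=\Phi^{-1}(\mathcal M)$ and let $G(\omega)$ be the linear part of $\Phi(\omega)$. The map $G$ is Lipschitz between spaces of equal dimension. The points of $\Omega$ which are not density points, or at which $\Phi$ is not differentiable, form a null set, whose image under $G$ is null. By the area formula, the points where $G'$ is singular also have a null image. At every other $\omega\in\Omega$ we have $T_U(\Omega,\omega)=\mathbb R^{md}$. Hence the range of $\Phi'(\omega)$ lies in $T_U(\mathcal M,\Phi(\omega))$, and its linear parts fill $\mathcal L$. $\square$

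**Lemma 3.2.** *Let $\mathcal H\subset\mathcal A$ be a linear subspace with $\nabla\mathcal H=\mathcal L$, and put $R_\xi=\{b(\xi)\mid b\in\mathcal H\}$. For distinct $\xi_1,\dots,\xi_k$, the natural map*
$$\mathbb R^m\to\prod_{j=1}^k\mathbb R^m/R_{\xi_j}$$
*is onto. In particular, $R_\xi\ne\mathbb R^m$ for at most $m$ points $\xi$.*

**Proof.** By duality, we must show that $\lambda_j\perp R_{\xi_j}$ and $\sum\lambda_j=0$ imply that all $\lambda_j$ vanish. For $b\in\mathcal H$,
$$0=\sum_j\langle\lambda_j,b(\xi_j)\rangle=\sum_j\langle\lambda_j,(\nabla b)\xi_j\rangle .$$
Choose a linear functional $w$ with distinct values at the $\xi_j$. Taking $\nabla b=w(\cdot)c$ with arbitrary $c\in\mathbb R^m$, we get $\sum w(\xi_j)\lambda_j=0$. The vectors $w(\xi_j)\lambda_j$ thus satisfy the same hypotheses as the $\lambda_j$. By iteration, $\sum w(\xi_j)^n\lambda_j=0$ for all $n\ge0$, and the Vandermonde determinant gives $\lambda_j=0$. $\square$

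If $a$ is regular and $\xi$ is a contact position, then $R_\xi\cap\operatorname{int}K=\emptyset$ by (3.1). Hence a regular map has at most $m$ contact positions. The next lemma removes all but a prescribed one of them.

**Lemma 3.3.** *Let $V$ be a density point of a closed set $\Sigma\subset\mathcal L$, let $x\in\operatorname{WEff}(f_V)$, and suppose that $a_{x,V}$ is regular. Then there are $V_n\in\Sigma$ such that*
$$\sup\{|Py-Px|\mid y\in S_{f_{V_n}}(x)\}\to0 .$$

**Proof.** Put $a=a_{x,V}$ and $\xi_0=Px$, and let $\xi_1,\dots,\xi_k$ be the other contact positions. Choose a linear functional $w$ with $w(\xi_j-\xi_0)\ne0$ for $j\ge1$. Lemma 3.2 gives $c\in\mathbb R^m$ with $w(\xi_j-\xi_0)c+k^0\in R_{\xi_j}$ for all $j\geq1$. With $W=w(\cdot)c$, there are therefore $b_j\in\mathcal H$ such that
$$b_j(\xi_j)=W(\xi_j-\xi_0)+k^0 .$$
By density, choose $V_n=V+W/n+o(1/n)$ in $\Sigma$.

If the assertion fails, then along a subsequence there are contacts $y_n$ of $a_{x,V_n}$ tending to some $y$ with $Py\ne\xi_0$. The point $y$ is a contact of $a$, so $Py=\xi_j$ for some $j\ge1$. Choose admissible maps $a_n=a+b_j/n+o(1/n)$. Then
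$$n\,(a_n-a_{x,V_n})(Py_n)\to b_j(\xi_j)-W(\xi_j-\xi_0)=k^0\in\operatorname{int}K,$$
contrary to (3.1). $\square$

**Lemma 3.4.** *The admissible maps with at least two contact positions are covered by countably many Lipschitz images of $\mathbb R^{md+m-2}$.*

**Proof.** Fix $\xi_1\ne\xi_2$ and a linear functional $w$ with $w(\xi_1)\neq w(\xi_2)$. Consider the plane
$$\mathcal N=\{(s+s'w(\cdot))k^0\mid s,s'\in\mathbb R\}\subset\mathcal A .$$
For each nonzero $b\in\mathcal N$, one of $b(\xi_1),b(\xi_2)$ is a nonzero multiple of $k^0$. By compactness there is $\eta>0$ with the following property: if $\|b\|=1$ and $d(b,\mathcal N)<\eta$, then $b$ or $-b$ maps one of the balls $B(\xi_j,\eta)$ into $\operatorname{int}K$.

Let $Z$ be the set of admissible maps having a contact position in each of these two balls. By (3.1),
$$d(a'-a,\mathcal N)\ge\eta\|a'-a\|\qquad(a,a'\in Z).$$
So the quotient map $\mathcal A\to\mathcal A/\mathcal N$ is injective on $Z$ with Lipschitz inverse. This inverse extends to $\mathcal A/\mathcal N$, which has dimension $md+m-2$. Finally, countably many of the products $B(\xi_1,\eta)\times B(\xi_2,\eta)$ cover all pairs of distinct points. $\square$

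The dimension in Lemma 3.4 is at most $md$ precisely when $m\le2$.

**Theorem 3.1.** *If $m\le2$, then $f-T$ is stable for generic $T\in L(X,\mathbb R^m)$.*

**Proof.** By Lemma 2.3 it suffices to prove that each $\Sigma(C,\rho)$ is thin. By compactness and the Hahn–Banach theorem, we can choose $P$ so that
$$x,y\in A,\quad\|y-x\|\ge\rho\quad\Longrightarrow\quad|Py-Px|\ge1.\tag{3.2}$$
We claim that, for every $T_0$, the closed set
$$\Sigma=\{V\in\mathcal L\mid T_0+V\circ P\in\Sigma(C,\rho)\}$$
is null. Replacing $f$ by $f-T_0$, we may take $T_0=0$.

Suppose that $\Sigma$ is not null. By Lemmas 3.1 and 3.4, it has a density point $V$ such that every admissible map with linear part $V$ and at least two contact positions is regular. Take $x\in C\cap\operatorname{WEff}(f_V)$. By (3.2), for every $V'\in\Sigma$ there is $y\in S_{f_{V'}}(x)$ with $|Py-Px|\ge1$. The case $V'=V$ shows that $a_{x,V}$ is regular. Lemma 3.3 now gives a contradiction. $\square$

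Taking $X=\mathbb R^d$ and $P$ the identity, we also see that for $m=2$ and almost every $T$, each weakly efficient point of $f-T$ is dominated by at most one other point. This is a nonconvex counterpart of the results on boundary segments in [3,12].

With three criteria, two contacts no longer ensure regularity. For the Pareto cone there is a substitute.

**Lemma 3.5.** *Let $m=3$ and $K=\mathbb R^3_+$. For almost every $V\in\mathcal L$ the following holds. Suppose that $a\in\mathcal M$ has linear part $V$ and contacts $x,y_1,y_2$ with three distinct positions. Suppose also that, for some index $i$, $a_i(Py_j)>f_i(y_j)$ for both $j=1,2$. Then $a$ is regular.*

**Proof.** We may take $i=3$. There is a union $N$ of two members of $\mathcal C$ which contains $y_1,y_2$ and on which $a_3\circ P>f_3$. Then $(a_1,a_2)$ is admissible for the bicriteria map $(f_1,f_2)|_N$ and has the contacts $y_1,y_2$. By Lemma 3.4, $(a_1,a_2)=\Phi(\omega)$, where $\Phi$ belongs to a countable family of Lipschitz maps on $\mathbb R^{2d}$ associated with $N$. There are countably many pairs $(N,\Phi)$, so we may fix one.

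Apply Lemma 3.1 to the bicriteria problem. After excluding a null set of values of the first two rows of $V$, the map $\Phi$ is differentiable at $\omega$, and the range of $\Phi'(\omega)$ witnesses the regularity of $(a_1,a_2)$. The corresponding spaces $R_{Py_1}$ and $R_{Py_2}$ are proper, so Lemma 3.2 gives $R_{Px}=\mathbb R^2$. Choose $h$ with
$$(\Phi'(\omega)h)(Px)=(1,1).$$

Let $\Omega\subset\mathbb R^{3d+1}$ be the set of pairs $(\omega',\alpha)$, with $\alpha$ a real affine function on $\mathbb R^d$, such that $(\Phi(\omega'),\alpha)\in\mathcal M$. By (3.1) at the contact $x$, the vector $(h,1)$, where $1$ is the constant function, is not in $T_B(\Omega,(\omega,a_3))$. Lemma 2.4 therefore places $a$ in one of countably many Lipschitz images of $\mathbb R^{3d}$, chosen independently of $a$. Lemma 3.1, now applied to $f$, finishes the proof. $\square$

**Theorem 3.2.** *If $m\le3$ and $K=\mathbb R^m_+$, then $f-T$ is value stable for generic $T\in L(X,\mathbb R^m)$.*

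**Proof.** By Theorem 3.1 we may assume that $m=3$. Choose $P$ as in (3.2). As before, it suffices to show that
$$\Sigma=\{V\in\mathcal L\mid V\circ P\in\Sigma^*(C,\rho)\}$$
is null. Let $\Sigma'\subset\Sigma$ be the set of its density points.

Given $x\in C$, put $k^V(y)=f_V(x)-f_V(y)$, so that
$$k^{V+W}(y)=k^V(y)+W(Py-Px).\tag{3.3}$$
Call $y$ *remote for $V$* if $k^V(y)\in K$, $|k^V(y)|\ge\rho$ and $\|y-x\|\ge\rho$. Remote points exist for every $V\in\Sigma$. If $y_n$ is remote for $V_n$ and $(y_n,V_n)\to(y,V)$, then $y$ is remote for $V$.

*Step 1. Let $V\in\Sigma'$, let $x\in C$, and let $w$ be a linear functional on $\mathbb R^d$. It is impossible that all points $y$ remote for $V$ satisfy*
$$w(Py-Px)<0\quad\text{and}\quad k^V(y)\notin\operatorname{int}K.\tag{3.4}$$

Suppose they do. Choose $V_n=V+w(\cdot)k^0/n+o(1/n)$ in $\Sigma$ and points $y_n$ remote for $V_n$. We may assume that $y_n\to y$, and then $y$ is remote for $V$. By (3.3),
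$$n\,(k^V(y_n)-k^{V_n}(y_n))\to-w(Py-Px)k^0\in\operatorname{int}K .$$
For large $n$, every coordinate of $k^V(y_n)$ thus exceeds the corresponding coordinate of $k^{V_n}(y_n)$. So $y_n$ is remote for $V$ and $k^V(y_n)\in\operatorname{int}K$, contrary to (3.4).

*Step 2. Choice of a point of $\Sigma$.* Suppose that $\Sigma$ is not null. Translation is continuous in $L^1_{\rm loc}$. Hence, for fixed $W$, almost every $V\in\Sigma'$ satisfies $V+tW\in\Sigma'$ for arbitrarily small $t>0$. Choose $V\in\Sigma'$ which satisfies the conclusion of Lemma 3.5 and has this property for all $W=w(\cdot)e_i$, where $w$ has rational coefficients and $e_i$ is a coordinate vector.

Take $x\in C\cap\operatorname{WEff}(f_V)$. By Lemma 3.3 and (3.2), $a_{x,V}$ is not regular. Consequently, by Lemma 3.5, $P$ is constant on each of the three sets
$$Y_i=\{y\in S_{f_V}(x)\mid Py\ne Px,\ k^V_i(y)>0\}.$$
Every point remote for $V$ lies in their union. Choose a rational $w$ such that $w(Py-Px)\ne0$ on this union. After changing the sign of $w$ if necessary, there is at most one index $i$ for which $Y_i$ is nonempty and $w(Py-Px)>0$ on $Y_i$. There is exactly one, since otherwise the weak efficiency of $x$ would contradict Step 1.

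*Step 3. Perturbation of one criterion.* For this index put $V_t=V+t\,w(\cdot)e_i$. We claim that, for small $t>0$, all points remote for $V_t$ belong to $Y_i$.

Otherwise there are $t_n\downarrow0$ and points $y_n\notin Y_i$, remote for $V_{t_n}$, which tend to a point $y$ remote for $V$. If $y\in Y_i$, then $k_i^V(y_n)>0$ for large $n$ by continuity. If $y\notin Y_i$, then $w(Py_n-Px)<0$ for large $n$, and (3.3) gives $k_i^V(y_n)>k_i^{V_{t_n}}(y_n)\ge0$. In both cases the other two coordinates of $k^V(y_n)$ equal those of $k^{V_{t_n}}(y_n)$ and are nonnegative. Hence $y_n\in Y_i$, a contradiction. The claim follows.

For $y\in Y_i$, the weak efficiency of $x$ forces one of the other two coordinates of $k^V(y)$ to vanish. The same coordinate of $k^{V_t}(y)$ vanishes. Thus all points remote for $V_t$ satisfy (3.4) with $V_t$ and $-w$ in place of $V$ and $w$. Taking a small $t>0$ with $V_t\in\Sigma'$ contradicts Step 1. $\square$

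## 4. Persistent instability

We now show that neither bound on $m$ can be raised. We construct a set with three layers. The middle layer is always dominated by the outer ones, and yet it always contains an efficient point.

For $v\in\mathbb R^m$ and $(t,z)\in\mathbb R\times\mathbb R^m$ put $\Pi_v(t,z)=z-tv$.

**Proposition 4.1.** *Let $m\ge3$. There are disjoint nonempty compact sets $\Delta_{\rm mid},\Delta_{\rm out}\subset\mathbb R\times\mathbb R^m$ and a nonempty open set $U\subset\mathbb R^m$ such that the coordinate $t$ is injective on $\Delta=\Delta_{\rm mid}\cup\Delta_{\rm out}$ and, for every $v\in U$,*

(i) *$\Pi_v(\Delta_{\rm mid})\subset\Pi_v(\Delta_{\rm out})+K$;*

(ii) *$\Pi_v(\Delta_{\rm mid})$ meets $\operatorname{Min}(\Pi_v(\Delta),K)$.*

*Both assertions remain true with $M^{-1}K$ in place of $K$, for all matrices $M$ sufficiently close to the identity.*

**Proof.** Write $z=(z',z_m)$ and consider the open convex cones
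$$Q_s=\{z\mid z_m>s|z'|\},\qquad s>0.$$
Take $k^0$ as the last basis vector. Take the other basis vectors sufficiently long and in the kernel of a functional positive on $K\setminus\{0\}$. In these coordinates, for a sufficiently large $c>1$,
$$Q_c\subset K\subset Q_1\cup\{0\},\tag{4.1}$$
and the same inclusions hold for $M^{-1}K$ when $M$ is near the identity. We use no other property of $K$.

*Step 1. Three Cantor sets.* Put $\beta=2000$ and define the linear maps
$$\iota(u)=\Big(u_1+\frac{u_m}{10},\ u_2+\frac{u_m}{100},\ u_3,\dots,u_{m-1},\ 10^{-5}u_m\Big),\qquad \ell(u)=\sum_{i=1}^m100^{i-1}u_i .$$
For $m=3$ the coordinates $u_3,\dots,u_{m-1}$ are absent. The map $\iota$ is invertible.

If $u\in\mathbb Z^m$ and $0<|u|\le98$, then
$$\tfrac1{10}\le|\iota(u)'|\le108,\qquad1\le|\ell(u)|\le100^m.\tag{4.2}$$
Only the lower bounds need comment. If $u_m=0$, then $\iota(u)'$ is a nonzero integer vector. If $10$ does not divide $u_m$, its first coordinate is a nonzero multiple of $1/10$. If $u_m$ is a nonzero multiple of $10$, the same is true of its second coordinate. Finally, $\ell(u)=0$ would imply successively that $100$ divides each $u_i$.

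Let $0<\varepsilon<100^{-m}/4$. We shall decrease $\varepsilon$ finitely many times, and all constants in $O(\varepsilon)$ are independent of it. For a bounded sequence $\omega=(\omega_n)_{n\ge0}$ in $\mathbb Z^m$ put
$$\tau(\omega)=\sum_{n\ge0}\varepsilon^{n+1}\ell(\omega_n),\qquad\zeta(\omega)=\sum_{n\ge0}\beta^{-n}\iota(\omega_n).$$
Let $\Gamma$ be the compact set of points $(\tau(\omega),\zeta(\omega))$ with all $\omega_n\in\{0,\dots,49\}^m$. Define
$$\Gamma_1=(-1,0)+\Gamma,\qquad\Gamma_2=(50,0)+50\,\Gamma,$$
$$\Gamma_0=\tfrac{50}{51}\Gamma_1+\tfrac1{51}\Gamma_2=\tfrac{50}{51}(\Gamma+\Gamma).\tag{4.3}$$

Suppose that $|\omega_k|\le98$ for all $k$ and that $\omega_n$ is the first nonzero term. By (4.2),
$$|\zeta(\omega)'|\ge\Big(\frac1{10}-\frac{108}{1999}\Big)\beta^{-n}\ge\frac{\beta^{-n}}{25},\qquad|\zeta(\omega)_m|\le\frac{\beta^{-n}}{1000},$$
and $0<|\tau(\omega)|\le2\cdot100^m\varepsilon^{n+1}$. Since $\varepsilon\beta<1$, every nonzero difference $(t,z)$ of two points of the same $\Gamma_j$ satisfies
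$$|z_m|\le|z'|/40,\qquad0<|t|\le O(\varepsilon)|z|.\tag{4.4}$$
The $t$-projections of $\Gamma_1$ and $\Gamma_2$ are null. Indeed, each is covered by $50^{mn}$ intervals of length $O(\varepsilon^n)$.

Let $E_j$ be the $z$-projection of $\Gamma_j$, and put
$$U=\{v\mid51\,\iota^{-1}v\in(0,2400)^m\},\qquad R=\max_{z\in E_0}|z|+52\sup_{v\in U}|v| .$$
These objects do not depend on $\varepsilon$.

*Step 2. For every $v\in U$, the three sets $\Pi_v(\Gamma_j)$ have a common point.* Start with $r_0=51\,\iota^{-1}v$ and define
$$\delta_n=\lfloor r_n-\tfrac1{10}\rfloor,\qquad\theta_n=\beta^n\varepsilon^{n+1}\ell(\delta_n)\,\iota^{-1}v,\qquad r_{n+1}=\beta(r_n-\delta_n+\theta_n),$$
where the first formula is read coordinatewise. Suppose that $r_n\in[0,2400]^m$. Then $\delta_n\in\{-1,\dots,2399\}^m$, and $|\theta_n|\le1/10$ provided $\varepsilon$ is small, uniformly in $n$ and $v$. Hence $r_{n+1}\in[0,2400]^m$.

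The sequence $(r_n)$ is therefore bounded, and $r_0=\sum\beta^{-n}(\delta_n-\theta_n)$. Applying $\iota$, we obtain
$$\zeta(\delta)-\tau(\delta)v=51v .$$
Write $\delta_n=50\tilde\omega_n-\omega_n$ with $\omega_n,\tilde\omega_n\in\{0,\dots,49\}^m$. The last equality says that the point of $\Gamma_1$ coded by $\omega$ and the point of $\Gamma_2$ coded by $\tilde\omega$ have the same image under $\Pi_v$. By (4.3), this image also belongs to $\Pi_v(\Gamma_0)$.

*Step 3. Completion of the outer layers.* For $j=1,2$ consider the compact set
$$G_j=\{z\mid|z|\le R,\ (E_j-z)\cap Q_{1/4}=\emptyset\}.$$
We construct a compact set $Z_j$, consisting of $E_j$ and countably many isolated points, such that
$$(E_j-Z_j)\cap Q_{1/2}=\emptyset,\qquad G_j\subset Z_j+(Q_{c+1}\cup\{0\}).\tag{4.5}$$

By (4.4), $E_j-E_j$ misses $Q_{1/2}$. If $z\in G_j\setminus E_j$, then $e_m-z_m<|e'-z'|/2$ for every $e\in E_j$. By compactness there is $0<s<d(z,E_j)/2$ such that $\hat z=z-sk^0$ satisfies $(E_j-\hat z)\cap Q_{1/2}=\emptyset$. The open set $\hat z+Q_{c+1}$ contains $z$. Cover each compact shell
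$$\{z\in G_j\mid2^{-n-1}\le d(z,E_j)\le2^{-n}\},\qquad n\in\mathbb Z,$$
by finitely many such sets arising from points of the shell, and add their vertices to $E_j$. The vertices accumulate only on $E_j$, so this gives the required $Z_j$. It does not depend on $\varepsilon$.

By (4.4), $\Gamma_j=\{(h_j(z),z)\mid z\in E_j\}$, where $h_j$ is injective and $O(\varepsilon)$-Lipschitz. Extend $h_j$ to $Z_j$ with the same constant. Then change its values successively at the added points $z$, each by at most $\varepsilon\, d(z,Z_j\setminus\{z\})$, so as to avoid the null set $h_j(E_j)$ and all earlier values. The resulting function is injective and $O(\varepsilon)$-Lipschitz on $Z_j$.

For small $\varepsilon$, a further extension and a truncation give $O(\varepsilon)$-Lipschitz functions on $\mathbb R^m$ with $|h_1+1|\le1/4$ and $|h_2-50|\le1/4$. We may also assume that $|t|\le1/4$ on $\Gamma_0$. Put
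$$\Delta_{\rm mid}=\Gamma_0,\qquad\Delta_{\rm out}=\bigcup_{j=1,2}\{(h_j(z),z)\mid z\in Z_j\}.$$
The coordinate $t$ is injective on their union.

Let $(t,z)$ be a difference of two points which lie both in $\Gamma_0$, or both in the graph of the same $h_j$. Then $|\Pi_v(t,z)-z|\le O(\varepsilon)|z|$, uniformly for $v\in U$. We fix $\varepsilon$ so small that, for all $s<s'$ in $\{\frac16,\frac15,\frac14,\frac12,1,c,c+1\}$,
$$\text{if one of }z,\ \Pi_v(t,z)\text{ lies in }Q_{s'},\text{ then the other lies in }Q_s.\tag{4.6}$$
We also require that $z\mapsto h_j(z)v$ be a contraction, so that $\Psi_j(z)=z-h_j(z)v$ is a bijection of $\mathbb R^m$. From (4.4) and (4.6),
$$(\Pi_v(\Gamma_0)-\Pi_v(\Gamma_0))\cap Q_{1/5}=\emptyset.\tag{4.7}$$

*Step 4. Proof of (i).* Let $p\in\Pi_v(\Gamma_0)$. If $\Pi_v(\Gamma_j)-p$ met $Q_{1/5}$ for both $j=1,2$, the convex combination in (4.3) would contradict (4.7). Choose $j$ for which it does not, and put $z=\Psi_j^{-1}(p)$. Then $|z|\le R$, and $z\in G_j$ by (4.6). By (4.5) there is $y\in Z_j$ with $z-y\in Q_{c+1}\cup\{0\}$. Hence $p-\Psi_j(y)\in Q_c\cup\{0\}\subset K$.

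*Step 5. Proof of (ii).* Let $p$ be the common point from Step 2. By (4.7), $p-\Pi_v(\Gamma_0)$ misses $Q_1$. For $j=1,2$ write $p=\Psi_j(e)$ with $e\in E_j$. If $p-\Psi_j(y)\in Q_1$ for some $y\in Z_j$, then $e-y\in Q_{1/2}$ by (4.6), contrary to (4.5). So $p-\Pi_v(\Delta)$ misses $Q_1$, and $p$ is minimal by (4.1). $\square$

**Theorem 4.1.** *Let $m\ge3$ and suppose that $A$ contains a nondegenerate segment. There is a continuous $f:A\to\mathbb R^m$ such that $f-T$ is unstable for every $T$ in a neighborhood of $0$ in $L(X,\mathbb R^m)$.*

**Proof.** Choose $x_0\in X$ and $u\ne0$ with $x_0+tu\in A$ for all $(t,z)\in\Delta$. The formula $g(x_0+tu)=z$ defines a continuous map on a compact set $I\subset A$. Let $O\subset I$ correspond to $\Delta_{\rm out}$, and let $r>0$ be its distance from $I\setminus O$. Fix a nonempty bounded open set $\mathcal U$ of operators $T$ with $Tu\in U$. On $I$, the map $g-T$ corresponds to $\Pi_{Tu}$ up to an additive constant.

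Extend $g$ continuously to $A$ and put
$$\sigma(x)=\min_{y\in I}\big(|g(x)-g(y)|+\|x-y\|\big),\qquad f=g+\mu\sigma k^0 .$$
Then $f$ is continuous and equals $g$ on $I$. For sufficiently large $\mu$, a point $y$ attaining the minimum dominates $x$ for all the maps $f-T$ with $T\in\mathcal U$. Proposition 4.1 now shows that, for these maps,
$$\text{every point of }A\text{ is dominated by a point of }O,\ \text{ and some efficient point }x_T\text{ has }d(x_T,O)\ge r.\tag{4.8}$$
All strictly efficient points therefore lie in $O$, and $f-T$ is unstable by Lemma 2.2. Subtracting a fixed member of $\mathcal U$ from $f$, we may assume that $0\in\mathcal U$. $\square$

**Theorem 4.2.** *Let $m\ge4$, let $K=\mathbb R^m_+$, and suppose that $A$ contains a nondegenerate segment. There is a continuous $f:A\to\mathbb R^m$ such that $f-T$ fails to be value stable for every $T$ in a neighborhood of $0$.*

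**Proof.** Take $\bar f:A\to\mathbb R^{m-1}$, $O$, $r$ and $\mathcal U\ni0$ satisfying (4.8) for the cone $\mathbb R^{m-1}_+$. Put $f=(\bar f,d(\cdot,O))$. Let $T=(\bar T,w)$, where $\bar T\in\mathcal U$ and $|w|\le r/4$ on $A$.

The last coordinate of $f-T$ is at most $r/4$ on $O$. By (4.8), every minimal value therefore has last coordinate at most $r/4$. On the other hand, $x_{\bar T}$ is weakly efficient for $f-T$, and the last coordinate of its value is at least $3r/4$. Lemma 2.2(ii) gives the conclusion. $\square$

The construction needs feasible points lying between other feasible points. If all feasible points are exposed, the number of criteria is irrelevant.

**Proposition 4.2.** *Suppose that for every $x\in A$ there is $w\in X^*$ with $w(y)>w(x)$ for all $y\in A\setminus\{x\}$. Then, for every $m$, the map $f-T$ is stable for generic $T$.*

**Proof.** Suppose that $f-T$ is unstable. Take $x$ and $\rho$ from Lemma 2.3, and let $w$ correspond to $x$. By compactness, for a sufficiently small $C\in\mathcal C$ containing $x$, we have $T\in\Sigma(C,\rho)$ and
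$$w(y)>w(x')\quad\text{whenever }x'\in C,\ y\in A,\ \|y-x'\|\ge\rho .$$
It suffices to show that $\Sigma(C,\rho)$ is thin whenever such a $w$ exists. If $T'\in\Sigma(C,\rho)$ and $t>0$, then no point of $C$ is weakly efficient for $f-T'-t\,w(\cdot)k^0$. Thus $\Sigma(C,\rho)$ meets each line parallel to $w(\cdot)k^0$ at most once. $\square$

A convex body is rotund if its boundary contains no nondegenerate segment. In that case all its boundary points are exposed. Theorem 4.1 and Proposition 4.2 thus give a companion to [1, Proposition 3.4].

**Corollary 4.1.** *Let $m\ge3$ and let $A$ be the boundary of a compact convex body in $\mathbb R^d$. The body is rotund if and only if, for every continuous $f:A\to\mathbb R^m$, the map $f-T$ is stable for almost every $T$.*

## 5. Applications to vector equilibrium problems

For $F:A\times A\to\mathbb R^m$, the problem $\mathrm{VEP}(F,A,K)$ asks for $x\in A$ such that $F(x,A)$ misses $-K\setminus\{0\}$. The weak problem $\mathrm{WVEP}(F,A,K)$ uses $-\operatorname{int}K$ instead. An $(\varepsilon,k^0)$ solution of the weak problem is a point $x$ for which $F(x,A)+\varepsilon k^0$ misses $-\operatorname{int}K$; see [1, Section 4].

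For a map $g$ put $F_g(x,u)=g(u)-g(x)$. For bifunctions of this form, Theorem 3.1 and Lemmas 2.1 and 2.2 give full convergence of the solution sets.

**Corollary 5.1.** *Let $m\le2$. For generic $T$, the map $g=f-T$ has the following properties.*

(i) *The solutions of $\mathrm{VEP}(F_g,A,K)$ are dense in the solution set $S$ of $\mathrm{WVEP}(F_g,A,K)$.*

(ii) *Let $g_n:A_n\to\mathbb R^m$ be any approximation of $g$, and let $\varepsilon_n$ and $K_n$ be as in Lemma 2.1. Then the solution sets of $\mathrm{VEP}(F_{g_n},A_n,K_n)$ and the sets of $(\varepsilon_n,k^0)$ solutions of $\mathrm{WVEP}(F_{g_n},A_n,K)$ converge to $S$ in the sense of Painlevé–Kuratowski.*

One may take $K_n=K$, or Henig dilating cones shrinking to $K$. No relation is required between the tolerance, the dilation and the error in the data.

The form of the bifunction matters. Take $A=[-1,1]$, $K=\mathbb R^2_+$ and
$$F(x,u)=(x(u-x),-|u-x|)-(u-x)v,\qquad v\in(-1,1)^2 .$$
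The second coordinate is negative for $u\ne x$. For every such $v$, the only weak solution is therefore $x=v_1$, and $\mathrm{VEP}(F,A,K)$ has no solution.

We finish with linear objectives, for which the threshold is the same.

**Corollary 5.2.** (i) *Let $X$ be a Banach space and $m\le2$. For generic $T\in L(X,\mathbb R^m)$,*
$$\operatorname{Eff}(T_n|_{A_n})\xrightarrow{P-K}\operatorname{cl}\operatorname{Eff}(T|_A)$$
*whenever the continuous linear operators $T_n$ converge pointwise to $T$ and the nonempty compact sets $A_n$ converge to $A$ in the Hausdorff metric.*

(ii) *If $m\ge3$, there is a compact set $\Delta\subset\mathbb R^{m+1}$ such that $T|_\Delta$ is unstable for all $T$ in a nonempty open subset of $L(\mathbb R^{m+1},\mathbb R^m)$.*

**Proof.** (i) The norms $\|T_n\|$ are bounded, so $(T_n|_{A_n})$ is an approximation of $T|_A$. Apply Theorem 3.1 with $f=0$.

(ii) Take $\Delta$ and $U$ from Proposition 4.1. The operators $M\Pi_v$, with $v\in U$ and $M$ near the identity, form an open set. Each of them has an efficient point in $\Delta_{\rm mid}$, while all its strictly efficient points lie in $\Delta_{\rm out}$. Lemma 2.2 applies. $\square$

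Theorems 3.2 and 4.2 use the coordinate structure of $\mathbb R^m_+$. We have not determined when value stability is generic for nonsimplicial cones.
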